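\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\boldsymbol{1}}
\newcommand{\z}{\boldsymbol{0}}
\newcommand{\tr}{^{\top}}
\newcommand{\pr}{_{\mathrm{prior}}}
\newcommand{\opt}{^{\star}}
\newcommand{\wt}{\widetilde}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[A short proof of the quasi-policy iteration theorem]
{From Least Change to Inverse:\\ A Short Proof of the Quasi-Policy Iteration Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quasi-policy iteration (QPI) is a control algorithm for Markov decision processes that replaces the transition matrix in policy iteration by the matrix nearest to a prior under two linear constraints.
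Its main theorem, due to Sharifi Kolarijani and Mohajerin Esfahani, gives the update in closed form and shows that, with a safeguard, it has the rate and the per-iteration cost of value iteration.
We give a short proof in which both the nearest matrix and the required inverse are read off from one hyperplane, on which the prior is left unchanged.
The proof invokes no least-squares formula, matrix inversion lemma, or eigenvalue argument.
It also determines exactly when the inverse exists.
Contrary to a step in the original proof, the inverse can fail to exist, and our statement covers this case too.
\end{abstract}

\maketitle

%===============================================================================
\section{Introduction}\label{sec:intro}
%===============================================================================

Value iteration (VI)~\cite{Bellman} and policy iteration (PI)~\cite{Howard} have been the two basic methods for controlling a Markov decision process (MDP) for more than sixty years.
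A step of VI is cheap, but it is only guaranteed to reduce the error by the discount factor.
A step of PI is a Newton step for the Bellman equation~\cite{PB}, and requires the solution of a linear system.

Several lines of work seek a compromise between the two.
VI has been combined with momentum~\cite{GG}, Anderson mixing~\cite{ZOB}, and low-rank deflation of the dynamics~\cite{LRRF}.
Starting instead from PI, Sharifi Kolarijani and Mohajerin Esfahani~\cite{QPI} proposed quasi-policy iteration (QPI), which uses a least-change approximation of the transition matrix.
Their main theorem~\cite[Thm.~3.1]{QPI} expresses the QPI step through two rank-one formulas and establishes linear convergence under a safeguard.
More recently, Zhou, Mo, and Yu~\cite{ZMY} analyzed a different quasi-Newton method for MDPs, in which a line search replaces the safeguard.
The only proof of the QPI theorem that we know of is the original one.

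The ideas used below come from the classical theory of quasi-Newton methods.
Leaving a matrix unchanged on a hyperplane is the principle behind Broyden's update~\cite{Broyden}, whose minimality in the Frobenius norm is proved in~\cite[Sec.~4]{DM}.
Choosing the hyperplane so as to preserve earlier linear equations goes back to Barnes~\cite{Barnes} and to Gay and Schnabel~\cite{GS}, and this device also appears in~\cite{ZMY}.
The inverse that we obtain is an instance of the Sherman--Morrison formula~\cite{SM}, and we reach it through elementary matrices in the sense of Householder~\cite{Householder}.
We claim none of these ideas as new, and we assume no result from these works.

\medskip
\noindent\textbf{Main contribution.}
By treating the QPI approximation as a single projected Broyden update, we obtain a proof of~\cite[Thm.~3.1]{QPI} with the following features:
\begin{itemize}
\item[1)] \textbf{One hyperplane for both formulas}:
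The approximation agrees with the prior on the hyperplane orthogonal to the centered value function.
Its minimality then follows from Pythagoras' theorem, and the formula for the inverse has to be checked on only one vector (Theorem~\ref{thm:QPI}).
\item[2)] \textbf{Exact condition for invertibility}:
The same vector decides whether the QPI step exists.
The original proof asserts that it always does, but this fails on an MDP with four states and the uniform prior (Lemma~\ref{lem:singular}).
We extend the closed form to such steps, so that convergence holds with no added hypothesis.
\end{itemize}

Section~\ref{sec:MDP} recalls the control problem.
Section~\ref{sec:QPI} describes QPI, states the results, and compares them with~\cite{QPI}.
The proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} discusses what they leave open.

\medskip
\noindent\textbf{Notations.}
The symbols $\e$ and $\z$ stand for the vectors of ones and of zeros, $e_i$ for the $i$-th coordinate vector, and $I$ for the identity matrix; we put $E=\e\e\tr$.
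The Euclidean, maximum, and Frobenius norms are $\norm{\cdot}_2$, $\norm{\cdot}_\infty$, and $\norm{\cdot}_F$.
For a scalar $x$, we write $x^\dagger=1/x$ if $x\neq0$, and $0^\dagger=0$.
Numbered references to~\cite{QPI} are to its arXiv version.

%===============================================================================
\section{Optimal control of finite MDPs}\label{sec:MDP}
%===============================================================================

Consider an MDP with states $\{1,\dots,n\}$, actions $\{1,\dots,m\}$, transition probabilities $\mathbb{P}(s^+|s,a)$, real stage costs $c(s,a)$, and discount factor $\gamma\in(0,1)$.
The goal is to compute the optimal value function $v\opt\in\R^n$, whose entry $v\opt(s)$ is the least expected discounted cost from state~$s$.
The \emph{Bellman operator} $T:\R^n\to\R^n$ is
\begin{equation}\label{eq:T}
[T(v)](s)\coloneqq\min_{a}\Big\{c(s,a)+\gamma\sum_{s^+}\mathbb{P}(s^+|s,a)\,v(s^+)\Big\}.
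\end{equation}
A choice of a minimizing action in each state is a \emph{greedy policy} for~$v$.
Evaluating~\eqref{eq:T} directly yields $T(v)$ and a greedy policy in $\ord(n^2m)$ operations.
The only outside facts that we use are the textbook properties~\cite[Sec.~6.2]{Puterman}
\begin{equation}\label{eq:contraction}
T(v\opt)=v\opt,\qquad
\norm{T(v)-T(v')}_\infty\le\gamma\norm{v-v'}_\infty\quad\text{for all }v,v'\in\R^n.
\end{equation}

%===============================================================================
\section{Quasi-Policy Iteration (QPI)}\label{sec:QPI}
%===============================================================================

We first recall the algorithm of~\cite{QPI}, keeping its notation, and then state the theorem.

\subsection{The algorithm}
Given an iterate $v_k\in\R^n$, let $c_k\in\R^n$ and $P_k\in\R^{n\times n}$ be the cost vector and the transition matrix of a greedy policy for $v_k$, and put
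\[
T_k\coloneqq T(v_k)=c_k+\gamma P_kv_k,\qquad \theta_k\coloneqq\norm{v_k-T_k}_\infty .
\]
PI moves from $v_k$ to $v_k-(I-\gamma P_k)^{-1}(v_k-T_k)$.
QPI retains two linear equations satisfied by $P_k$ and selects their solution nearest to a given matrix $P\pr$:
\begin{equation}\label{eq:approx}
\wt P_k\coloneqq\argmin_{P\in\R^{n\times n}}
\Big\{\norm{P-P\pr}_F^2\ :\ P\e=\e,\ \ Pv_k=\gamma^{-1}(T_k-c_k)\Big\}.
\end{equation}
It then proposes the step
\begin{equation}\label{eq:step}
v_{k+1}=v_k-(I-\gamma\wt P_k)^{-1}(v_k-T_k).
\end{equation}
The \emph{safeguard} replaces a proposal by the VI step when its Bellman error is too large:
\begin{equation}\label{eq:safeguard}
\textbf{if }\ \theta_{k+1}>\gamma^{k+1}\theta_0,\ \textbf{ then reset }\ v_{k+1}=T_k .
\end{equation}

\subsection{Closed form and convergence}
The next result contains~\cite[Thm.~3.1]{QPI}; its proof is in Section~\ref{sec:proof thm}.

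\begin{Thm}[QPI]\label{thm:QPI}
Let $P\pr\e=\e$, and let $G\pr=(I-\gamma P\pr)^{-1}$ be given. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
w_k&=T_k-c_k-\gamma P\pr v_k, &\qquad \check w_k&=G\pr w_k,\\
u_k&=v_k-\tfrac1n(\e\tr v_k)\,\e, & \check u_k&=G\pr\tr u_k,\\
d_k&=u_k\tr(v_k-\check w_k), & \tau_k&=(u_k\tr v_k)^\dagger,\qquad \eta_k=d_k^\dagger,
\end{aligned}
\end{equation}
and consider the explicit update
\begin{equation}\label{eq:explicit}
v_{k+1}=v_k-\wt G_k(v_k-T_k),\qquad
\wt G_k\coloneqq G\pr+\eta_k\check w_k\check u_k\tr .
\end{equation}
\begin{itemize}
\item[(i)] Problem~\eqref{eq:approx} has the unique solution $\wt P_k=P\pr+\gamma^{-1}\tau_kw_ku_k\tr$.
\item[(ii)] If $u_k\neq\z$ and $d_k=0$, then $I-\gamma\wt P_k$ is singular. In every other case it has the inverse $\wt G_k$.
Hence the step~\eqref{eq:step}, whenever it exists, equals~\eqref{eq:explicit}.
\item[(iii)] For every $v_0\in\R^n$, the iterates of~\eqref{eq:explicit} with the safeguard~\eqref{eq:safeguard} satisfy
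\[
\theta_k\le\gamma^k\theta_0,\qquad
\norm{v_k-v\opt}_\infty\le\frac{\gamma^k\theta_0}{1-\gamma}\qquad\text{for all }k\ge0,
\]
and each iteration takes $\ord(n^2m)$ operations.
\end{itemize}
\end{Thm}

\subsubsection{Relation to the original statement}
The hypotheses are those of~\cite[Thm.~3.1]{QPI}, and only the definition of $\eta_k$ differs.
There, $\eta_k=0$ if $u_k\tr v_k=0$, and $\eta_k=1/d_k$ otherwise.
Since $u_k\tr v_k=\norm{u_k}_2^2$, the first case forces $d_k=0$.
The two definitions therefore agree unless the original one divides by zero, which by~(ii) happens exactly when the step~\eqref{eq:step} does not exist.
This case does occur, as we show in Section~\ref{sec:proof lem}.

\begin{Lem}[Singular step]\label{lem:singular}
For every $\gamma\in[\frac56,1)$ there is an MDP with four states and one action on which safeguarded QPI, with $P\pr=\frac14E$ and $v_0=\z$, has $u_1\neq\z$ and $d_1=0$.
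\end{Lem}

Some convention for singular steps is thus unavoidable.
The choice has no effect on the bounds in~(iii), because their proof applies to arbitrary proposals.

\subsubsection{Relation to the original proof}
The proof in~\cite[Sec.~4.1]{QPI} reaches the closed form in four stages.
It decides when the constraints are dependent, using the spectrum of $I-\frac1nE$.
It evaluates a general constrained least-squares formula by inverting a $2\times2$ Gram matrix.
It applies the Woodbury formula.
Finally, it rewrites $d_k$ as $u_k\tr G\pr(I-\gamma P_k)u_k$ and argues from the eigenvalues of the two matrix factors that this is nonzero for $u_k\neq\z$.
The last inference is invalid for nonsymmetric matrices, as Lemma~\ref{lem:singular} confirms.

In place of these four stages, we use Pythagoras' theorem and the fact that a linear map is determined by its values on a hyperplane and at one vector outside it.
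The short induction and the operation count in~(iii) are those of~\cite{QPI}; we only add the standard passage from $\theta_k$ to $\norm{v_k-v\opt}_\infty$.

\subsubsection{The prior}
The prior need not be nonnegative.
As in~\cite{QPI}, the one-time cost of computing $G\pr$ is not part of the per-iteration cost.
Parts~(i) and~(ii) concern a single step, so the prior may also change with~$k$.
In particular, they cover the recursive choice in~\cite{QPI}, where $(\wt P_k,\wt G_k)$ serves as the next pair $(P\pr,G\pr)$; after a singular step, one keeps the old pair.

%===============================================================================
\section{Technical Proofs}\label{sec:proofs}
%===============================================================================

\subsection{Proof of Theorem~\ref{thm:QPI}}\label{sec:proof thm}

For (i) and (ii), we drop the index $k$ from $v_k$ and from the quantities in~\eqref{eq:defs}.
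If $u=\z$, then $v$ is a multiple of $\e$, so $P\pr v=v=P_kv$.
The prior is then feasible in~\eqref{eq:approx}, and (i) and (ii) hold with $\tau=\eta=0$.

Assume now that $u\neq\z$.
Since $u\tr\e=0$, we have $u\tr v=\norm{u}_2^2>0$.
Thus $\tau u\tr v=1$, and the hyperplane
\[
L\coloneqq\{x\in\R^n: u\tr x=0\}
\]
contains $\e$ but not $v$. In particular, $L$ and $v$ span $\R^n$.

\medskip
\noindent(i) The matrix $D\coloneqq\gamma^{-1}\tau wu\tr$ sends $\e$ to $\z$ and $v$ to $\gamma^{-1}w$, so $P\pr+D$ is feasible.
Every feasible matrix therefore has the form $P\pr+D+Z$ with $Z\e=Zv=\z$, and hence $Zu=\z$.
So the rows of $Z$ lie in $L$, while the rows of $D$ are orthogonal to $L$. This gives
\[
\norm{D+Z}_F^2=\norm{D}_F^2+\norm{Z}_F^2,
\]
which is least exactly when $Z=0$.

\medskip
\noindent(ii) By (i), the matrix
\[
M\coloneqq G\pr(I-\gamma\wt P_k)=I-\tau\check wu\tr
\]
fixes $L$ pointwise and sends $v$ to $v-\check w$.
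If $d=0$, then $v-\check w\in L$, so $M$ maps $\R^n$ into $L$, and $I-\gamma\wt P_k$ is singular.
If $d\neq0$, then $\eta u\tr(v-\check w)=1$, so $N\coloneqq I+\eta\check wu\tr$ fixes $L$ pointwise and sends $v-\check w$ back to $v$.
Hence $NM=I$, that is, $(I-\gamma\wt P_k)^{-1}=NG\pr=\wt G_k$.

\medskip
\noindent(iii) The bound $\theta_k\le\gamma^k\theta_0$ holds for $k=0$; assume it for some $k$.
An accepted proposal has $\theta_{k+1}\le\gamma^{k+1}\theta_0$ by~\eqref{eq:safeguard}.
After a reset, \eqref{eq:contraction} gives $\theta_{k+1}=\norm{T(v_k)-T(T_k)}_\infty\le\gamma\theta_k\le\gamma^{k+1}\theta_0$.
This proves the first bound, and the second follows from
\[
\norm{v_k-v\opt}_\infty\le\theta_k+\norm{T(v_k)-T(v\opt)}_\infty\le\theta_k+\gamma\norm{v_k-v\opt}_\infty .
\]
An iteration evaluates $T$ at $v_k$ and at the proposal, at cost $\ord(n^2m)$.
The rest is a fixed number of sums, matrix-vector products, and inner and outer products, at cost $\ord(n^2)$.
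\qed

\subsection{Proof of Lemma~\ref{lem:singular}}\label{sec:proof lem}

Let $Q$ be the matrix with rows $e_1\tr,e_1\tr,e_4\tr,e_4\tr$, and put $t=\frac{5}{6\gamma}\in(0,1]$.
Give the single action the cost vector and the transition matrix
\[
c=(2,1,-1,-2)\tr,\qquad P=tQ+\tfrac{1-t}{4}E .
\]
Every vector $x$ with $\e\tr x=0$ satisfies $P\pr x=\z$, and hence $G\pr x=x$.
At $v_0=\z$ we have $u_0=\z$ and $T_0=c$, so the proposal is $G\pr c=c$.
Thus $v_1=c$ whether or not the safeguard acts, and
\[
u_1=c,\qquad w_1=\gamma Pc=\tfrac56Qc=\tfrac53(1,1,-1,-1)\tr,\qquad \check w_1=w_1 .
\]
Therefore $d_1=c\tr c-c\tr w_1=10-10=0$.
As a direct check of singularity, $\gamma\wt P_1=\frac{\gamma}{4}E+\frac1{10}w_1c\tr$ fixes the nonzero vector $w_1$.
\qed

%===============================================================================
\section{Limitations and Future Research}\label{sec:conclusion}
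%===============================================================================

We have derived the closed form of QPI, together with the exact condition for the step to exist, from the hyperplane on which the approximation agrees with the prior.
As in~\cite{QPI}, the rate $\gamma$ comes entirely from the safeguard.
The proof therefore does not explain the faster convergence seen in the experiments of that paper.
We also make no claim about the variants with secant constraints or with sampled transitions, which are separate results~\cite[Thms.~3.4 and~3.5]{QPI}.

For $\gamma>\frac56$, all transition probabilities in Lemma~\ref{lem:singular} are positive, so irreducibility and aperiodicity do not rule out singular steps.
An analysis of QPI without the safeguard will have to take such steps into account.
A natural first question is which priors keep $d_k/\norm{u_k}_2^2$ bounded away from zero on a given class of MDPs.

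\end{document}
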